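\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\tn}[1]{\lVert #1\rVert_{\T}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{Identifying Which Measures of Correlation Can Be Sketched}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A measure of dependence between two variables is normally required not to increase when each variable is processed separately. Mutual information, Pearson's $\chi^2$, maximal correlation and the mixing coefficients all meet this requirement, and they are convex when the marginals are fixed. So is the $\ell_1$ difference between the joint and product distributions, which has a streaming sketch of polylogarithmic size.

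\medskip
\noindent We prove that the $\ell_1$ difference is essentially the only such measure that can be sketched. Under a mild doubling condition, a measure has a linear sketch with polylogarithmic size and approximation factor if and only if it is within a polylogarithmic factor of a function of the $\ell_1$ difference. No formula for the measure is assumed. If the measure is a norm of the difference and has small sketches at every accuracy, it is exactly a multiple of $\ell_1$. Near independence, the comparison with $\ell_1$ also holds for arbitrary multi-pass algorithms on streams without deletions.
\end{abstract}

\section{Introduction}

A stream of $N$ pairs from $[n]^2$ defines a table of counts, and hence a joint distribution $P$ with marginals $p$ and $q$. Write $Q=pq^\top$ and $\Delta=P-Q$. The two coordinates are independent exactly when $\Delta=0$. There are many ways to quantify their dependence:
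\begin{enumerate}
\item \textbf{$\ell_1$ difference}: $|\Delta|=\sum_{i,j}|\Delta_{ij}|$.
\item \textbf{$\ell_2$ difference}: $(\sum_{i,j}\Delta_{ij}^2)^{1/2}$.
\item \textbf{$f$-informations}: $\sum_{i,j}Q_{ij}f(P_{ij}/Q_{ij})$ for convex $f$. These include mutual information, the squared Hellinger distance and $\chi^2=\sum_{i,j}\Delta_{ij}^2/Q_{ij}$.
\item \textbf{Maximal correlation}: the operator norm of the matrix $(\Delta_{ij}/\sqrt{Q_{ij}})$.
\item \textbf{Mixing coefficients}: for example $\alpha=\max_{I,J}|\sum_{I\times J}\Delta_{ij}|$ and $\psi=\max_{i,j}|\Delta_{ij}|/Q_{ij}$.
\end{enumerate}

The first two have small sketches. The $\ell_2$ difference, however, depends on how the data are encoded. Appending independent random bits to the labels drives it to zero, and deleting those bits restores it. All the other measures obey the \emph{data processing inequality}, which excludes this behaviour. We ask which measures obeying this inequality can be approximated multiplicatively in small space, including measures that have not yet been proposed.

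Let $B_t$ be the distribution of two unbiased bits with correlation $t$. For any measure $D$ that obeys data processing and is quasi-convex for fixed marginals, we prove the following.
\begin{enumerate}
\item \textbf{A sketchable measure is governed by $|\Delta|$} (Theorem \ref{thm:main}). If $D$ has an $s$-bit linear sketch with approximation factor $c$, then every table satisfies
\[
D(B_{t/\kappa})\le c\,D(P),\qquad D(Q+\Delta/\kappa)\le c\,D(B_t),
\]
where $t=|\Delta|/2$ and $\kappa=\operatorname{poly}(s,\log n)$. Together with the known $\ell_1$ sketches, this characterizes the sketchable measures (Corollary \ref{cor:char}).
\item \textbf{For norms the loss $\kappa$ disappears} (Theorem \ref{thm:norm}). A norm of $\Delta$ that has factor-$c$ sketches of subpolynomial size is within a factor $c$ of a multiple of $|\Delta|$.
\item \textbf{Near independence, other algorithms do no better} (Theorem \ref{thm:ins}). There the comparison with $B_t$ holds for all multi-pass algorithms on insertion-only streams.
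\end{enumerate}

Table \ref{tab:not} collects the notation.
\begin{table}[H]
\centering
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$n,\ N$ & Number of labels and of samples in the table under study\\
$U,\ N'$ & The same parameters for the larger tables given to the sketch\\
$s,\ c$ & Size in bits and approximation factor of the sketch\\
$|A|$ & Sum of the absolute values of the entries of a matrix $A$\\
$E$ & The $2\times2$ matrix $(e_1-e_0)(e_1-e_0)^\top$\\
$\partial A$ & $\sum_{i,j}A_{ij}(e_i-e_0)(e_j-e_0)^\top$, where $0$ is an extra label\\
$\T,\ \tn{x}$ & The circle $\mathbb R/2\pi\Z$, and the distance from $x$ to $0$ in it\\
$\tv$ & Total variation distance\\
\bottomrule
\end{tabular}
\caption{Notation}\label{tab:not}
\end{table}

\section{Related Work}

\subsection{$\ell_2$ Difference}
Indyk and McGregor \cite{IM} introduced the streaming problem and estimated the $\ell_2$ difference with products of random signs. Braverman et al.\ \cite{BCLMO} treated more than two variables. Gu and Zhang \cite{GZ} estimate the same quantity from a small counter matrix, formed by merging rows and columns at random. They also discuss $\ell_1$, mutual information and $\chi^2$, but their estimator covers only $\ell_2$. Merging is the basic operation in the data processing inequality, and $\ell_2$ is the one measure on their list that violates it. This observation prompted the present question.

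\subsection{$\ell_1$ Difference}
Indyk and McGregor obtained a logarithmic approximation of $|\Delta|$. Braverman and Ostrovsky \cite{BO} reached $1\pm\epsilon$, and the space was reduced in \cite{BRV,LWY}. We use the following case of \cite[Theorem 1.3]{LWY}, with two modes and the alphabet padded to size $\max(n,N)$.

\begin{theorem}[$\ell_1$ Sketch \cite{LWY}]\label{thm:lwy}
There is a linear sketch of $\polylog(nN)$ bits that approximates $|\Delta|$ within a factor $2$ with probability at least $0.9$.
\end{theorem}

\subsection{Other Measures}
Mutual information has additive approximations in small space, but not multiplicative ones \cite{IM}. The closest general results concern the distance between two explicitly streamed vectors.
\begin{itemize}
\item Guha, Indyk and McGregor \cite{GIM} rule out sketches for divergences that are far from shift-invariant. Their divergences are sums of one term per coordinate.
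\item Andoni, Krauthgamer and Razenshteyn \cite{AKR} show that a sketchable norm embeds into $\ell_{1-\epsilon}$, with distortion that grows with the sketch size.
\end{itemize}
The measures here need be neither sums nor norms, and they may depend on the marginals. Our conclusion also identifies the measure itself. In a different model, Kong \cite{Kong} studies which data processing measures have unbiased estimators from finitely many samples.

Several of our tools come from earlier work. The appendix uses the information complexity method of \cite{BJKS}, combined with a Poincar\'e inequality as in \cite{AJP}, on superimposed instances as in \cite{AKR}. Averaging over row and column signs is classical in the study of tensor norms \cite{GL}. Section \ref{sec:ins} follows the idea of \cite{GIM}. Section \ref{sec:norm} uses the fact that small sketches see only stars in a union of many small graphs, which is close to the subgraph counting bounds of \cite{KKP}. Large Fourier coefficients were used to analyse streaming algorithms in \cite{HLY}. For the relation between linear sketches and general algorithms that support deletions, see \cite{LNW}.

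\section{Preliminaries}

A \emph{local image} of $P$ is a distribution $S_1^\top PS_2$, where $S_1$ and $S_2$ are row-stochastic matrices. It results from passing the two variables through separate channels.

\begin{definition}[Dependence Measure]
A \emph{dependence measure} assigns a number $D(P)\in[0,\infty)$ to every finite joint distribution, so that:
\begin{itemize}
\item[(A1)] $D(P')\le D(P)$ whenever $P'$ is a local image of $P$;
\item[(A2)] $D(P)\le\max_kD(P_k)$ whenever $P$ is a convex combination of finitely many distributions $P_k$ that all have the same marginals.
\end{itemize}
It is \emph{doubling} if there is a constant $C_0$ with $D(P)\le C_0D(Q+\Delta/2)$ for all $P$.
\end{definition}

Apart from $\ell_2$, each of the specific measures named in the introduction is a doubling dependence measure. By (A1), renaming labels or adding empty rows and columns does not change $D$. A \emph{table} is a nonzero matrix of nonnegative integers, and we identify it with its normalization.

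\begin{definition}[Linear Sketch]
An \emph{$s$-bit linear sketch with factor $c\ge1$} for parameters $(U,N')$ consists of a random homomorphism $\Phi$ and a decoder, which may depend on $\Phi$. The map $\Phi$ sends integer matrices indexed by $\{0,\dots,U\}^2$ to an abelian group $G$ of order at most $2^s$. For every table $M$ with at most $N'$ samples, the decoder maps $\Phi(M)$ into $[D(M),cD(M)]$ with probability at least $2/3$.
\end{definition}

We do not charge for the randomness or for the decoder's work. The sketches in Sections 2.1 and 2.2 are linear.

Let $T(\mu,\nu,u)$ be the distribution on $\{0,1\}^2$ with $p_1=\mu$, $q_1=\nu$ and $\Delta=uE$. Then $B_t=T(\frac12,\frac12,\frac t4)$, and its $\ell_1$ difference is $t$. A matrix is \emph{balanced} if all its row and column sums vanish. The matrices $\Delta$ and $\partial A$ are balanced, and $\partial A=A$ when $A$ is balanced.

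\begin{lemma}[Local Images]\label{lem:local}
Let $p',q'$ be distributions. Let $v_i,v'_j$ be vectors whose entries sum to zero, with
\[
p'+v_i-\sum_kp_kv_k\ge0,\qquad q'+v'_j-\sum_kq_kv'_k\ge0\qquad\text{for all }i,j.
\]
Then $p'q'^\top+\sum_{i,j}\Delta_{ij}v_iv_j'^\top$ is a local image of $P$. In particular:
\begin{itemize}
\item[(a)] $Q+\lambda\Delta$ is a local image of $P$ for $0\le\lambda\le1$.
\item[(b)] If $f,g\in[-1,1]^n$, then $B_t$ is a local image of $P$ for $t=|f^\top\Delta g|/4$.
\item[(c)] If $v,v'$ sum to zero and are bounded entrywise in absolute value by $p',q'$, then $p'q'^\top+t\,vv'^\top$ is a local image of $B_t$.
\end{itemize}
\end{lemma}
\begin{proof}
The displayed vectors are the rows of stochastic matrices taking $p$ to $p'$ and $q$ to $q'$. When these act on $\Delta$, the terms that do not depend on $i$, or on $j$, vanish because $\Delta$ is balanced.

For (a), take $v_i=\lambda(e_i-p)$ and $v'_j=e_j-q$. For (b), take $v_i=\pm f_i(e_1-e_0)/4$ and $v'_j=g_j(e_1-e_0)/4$. For (c), take $v_1=-v_0=v$ and $v'_1=-v'_0=v'$.
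\end{proof}

\section{Masking Construction}

We want to hide an arbitrary matrix of small $\ell_1$ norm from the sketch, using only noise that can be made from two correlated bits. By Lemma \ref{lem:local}(c), the available noise consists of rectangles. A sketch can avoid rectangles of any one shape by subsampling rows and columns at suitable rates. We therefore \textbf{superimpose random rectangles of every dyadic shape}.

Fix positive integers $L$ and $w$. Let $K=\lceil(s+7)/c_0\rceil$, where $c_0\in(0,1)$ is the constant in Lemma \ref{lem:rect} below. A \emph{random weight of range $R$} is $0$ with probability $1/2$, and otherwise uniform on $\{0,\dots,R\}$.

\begin{algorithm}[H]
\caption{Generating the mask $W$}\label{alg:mask}
Create disjoint sets $I_\alpha$ of new rows and $J_\alpha$ of new columns, each of size $K2^\alpha$, for $0\le\alpha<L$\;
$W\gets0$\;
\For{$0\le\alpha,\beta<L$, repeating $K$ times independently}{
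draw $\sigma\in\{0,1\}^{I_\alpha}$ and $\tau\in\{0,1\}^{J_\beta}$ uniformly\;
draw a random weight $\lambda$ of range $R_{\alpha\beta}=w4^L2^{-\alpha-\beta}$\;
$W\gets W+\lambda\,\partial(\sigma\tau^\top)$\;
}
\Return $W$\;
\end{algorithm}

Before a matrix is given to the sketch, we \emph{label it at random}. Row $0$ and column $0$ keep their label. Every other row and column receives an independent uniform label in $[U]$, and rows or columns with equal labels are added. For a fixed $\Phi$, write
\[
g(a,b)=\Phi\big((e_a-e_0)(e_b-e_0)^\top\big).
\]
If the labels are $a_i$ and $b_j$, the sketch of $\partial A$ is $\sum_{i,j}A_{ij}g(a_i,b_j)$.

\subsection{Analysis}

A \emph{character} of $G$ is a homomorphism $\chi:G\to\T$. The analysis has three steps:
\begin{itemize}
\item A shift is hidden if it barely moves the characters that survive the noise (Lemma \ref{lem:spec}).
\item A random rectangle damps every character that is large on one of its cells (Lemma \ref{lem:rect}).
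\item Every character that survives the mask has tails like those of a Cauchy variable (Lemma \ref{lem:mask}), so it barely responds to a matrix of small $\ell_1$ norm.
\end{itemize}

The first step is a Bernstein inequality, proved with a standard kernel \cite[Section 2.6]{Rudin}.

\begin{lemma}[Large Spectrum]\label{lem:spec}
Let $Y$ be a random element of $G$, and let $\mathcal S(Y)$ be the set of characters with $|\E e^{\mathrm i\chi(Y)}|\ge2^{-s}/100$. For every $z\in G$,
\[
\tv(Y+z,Y)\le2s\max_{\chi\in\mathcal S(Y)}\tn{\chi(z)}+0.01.
\]
Moreover, every set of characters contains at most $s$ members such that each of its members is a combination of these with coefficients $0,\pm1$.
\end{lemma}
\begin{proof}
The set $\mathcal S=\mathcal S(Y)$ is symmetric and contains $0$. Let $\mathcal S_j$ be its $j$-fold sumset, with $\mathcal S_0=\{0\}$. There are at most $2^s$ characters, so $\#\mathcal S_{j+1}\le2\,\#\mathcal S_j$ for some $j<s$. Put
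\[
u=\sum_{\chi\in\mathcal S_j}e^{\mathrm i\chi},\qquad
v=\sum_{\chi\in\mathcal S_{j+1}}e^{\mathrm i\chi},\qquad
k=\frac{uv}{\#\mathcal S_j}.
\]
The Fourier coefficients of $k$ lie in $[0,1]$ and equal $1$ on $\mathcal S$. Use the uniform probability measure on $G$, and let $f$ be the density of $Y$. Summing the coefficients outside $\mathcal S$ gives $\lVert f-f*k\rVert_1\le0.01$.

Let $\epsilon$ be the maximum in the statement, and let a subscript $z$ denote translation. Parseval's identity gives $\lVert u_z-u\rVert_2\le j\epsilon\lVert u\rVert_2$ and $\lVert v_z-v\rVert_2\le(j+1)\epsilon\lVert v\rVert_2$. By Cauchy--Schwarz,
\[
\lVert k_z-k\rVert_1\le(2j+1)\epsilon\,\frac{\lVert u\rVert_2\lVert v\rVert_2}{\#\mathcal S_j}\le2\sqrt2\,s\epsilon.
\]
Hence $\frac12\lVert f_z-f\rVert_1\le\sqrt2\,s\epsilon+0.01$.

For the last claim, take a maximal subset whose subset sums are all distinct. It has at most $s$ members, and maximality gives the required combinations.
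\end{proof}

\begin{lemma}[Random Rectangles]\label{lem:rect}
Let $\theta_{ij}\in\T$ and $\lVert\theta\rVert^2=\sum_{i,j}\tn{\theta_{ij}}^2$. Let $X=\sum_{i,j}\sigma_i\tau_j\theta_{ij}$, where the $\sigma_i,\tau_j$ are independent uniform bits. Then
\[
\Pr\big[\tn X\ge\min(1,\lVert\theta\rVert)/32\big]\ge1/128.
\]
If $\lVert\theta\rVert\ge1/R$ and $\lambda$ is an independent random weight of range $R$, then $|\E e^{\mathrm i\lambda X}|\le1-c_0$ for an absolute constant $c_0>0$.
\end{lemma}
\begin{proof}
Represent each $\theta_{ij}$ in $[-\pi,\pi]$. Given a rectangle $I\times J$, obtain $\sigma',\tau'$ by resampling the bits in $I$ and $J$. Modulo $2\pi$, the real variable
\[
V=\sum_{I\times J}(\sigma_i-\sigma'_i)(\tau_j-\tau'_j)\theta_{ij}
\]
is a signed sum of four variables distributed as $X$.

If some $|\theta_{ij}|>1$, take that single cell as the rectangle. Then $\tn V>1$ with probability $1/4$, which proves the first claim in this case.

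Otherwise, start with the whole matrix. Repeatedly split the current rectangle in two and keep the heavier part, until its sum of squares $F$ is at most $1$. Then $F\ge\min(1,\lVert\theta\rVert^2)/2$ and $\E V^2=F/4$. The fourth moment of a linear form in the $\sigma_i-\sigma_i'$ is at most three times its squared variance. Applying this in $\sigma$, and then in $\tau$ with Minkowski's inequality, gives $\E V^4\le9(\E V^2)^2$. The Paley--Zygmund and Chebyshev inequalities now give
\[
\Pr\big[|V|\ge\sqrt F/4\big]\ge1/16,\qquad\Pr\big[|V|>\pi\big]\le1/32.
\]
So $\tn V\ge\sqrt F/4$ with probability at least $1/32$. A union bound over the four copies of $X$ proves the first claim.

For the second claim, fix $x$ with $\tn x\ge1/(32R)$. Some integer $1\le r\le\lceil R/2\rceil$ has $\tn{rx}\ge1/64$. For every $l$, one of $lx$ and $(l+r)x$ is then at distance at least $1/128$ from $0$. Thus $\tn{lx}\ge1/128$ for at least a quarter of the $l\in\{0,\dots,R\}$. For uniform $l$ we have $|\E e^{\mathrm i\lambda X}|\le\E|1+e^{\mathrm ilX}|/2$, and the first claim bounds this away from $1$.
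\end{proof}

Call a character $\chi$ \emph{tame} if, for independent uniform $a,b\in[U]$,
\begin{equation}\label{eq:tame}
\Pr\big[w4^L\tn{\chi(g(a,b))}\ge2^j\big]\le3L\,2^{-j}\qquad\text{for }0\le j<L.
\end{equation}

\begin{lemma}[Masking]\label{lem:mask}
For every $\Phi$ there are tame characters $\chi_1,\dots,\chi_d$, with $d\le s$, for which the following holds with probability at least $0.99$ over the labels of the mask. Given those labels, every $z\in G$ satisfies
\[
\tv\big(\Phi(W)+z,\Phi(W)\big)\le2s\sum_{l\le d}\tn{\chi_l(z)}+0.01.
\]
\end{lemma}
\begin{proof}
Choose the $\chi_l$ by applying the last claim of Lemma \ref{lem:spec} to the set of tame characters. This set does not depend on the labels. It suffices to show that, with probability $0.99$, every member of $\mathcal S(\Phi(W))$ is tame.

Suppose $\chi$ violates \eqref{eq:tame} at $j$. Let $\mathcal E\subseteq[U]^2$ be the event in \eqref{eq:tame}, and let $\rho(a)$ be its density in row $a$. There are $\alpha,\beta\ge0$ with $\alpha+\beta=j$ and
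\[
\Pr_a\big[\rho(a)\ge2^{-\beta}\big]\ge2^{-\alpha}.
\]
Indeed, otherwise
\[
\E\rho\le2^{-j}+\sum_{\alpha=0}^j2^{\alpha+1-j}2^{-\alpha}=(2j+3)2^{-j}\le3L2^{-j}.
\]
With probability at least $1-e^{-K}$, some row of $I_\alpha$ receives such a label $a$. With probability at least $1-e^{-K}$, some column of $J_\beta$ then receives a label $b$ with $(a,b)\in\mathcal E$. On that cell, $\tn{\chi(g(a,b))}\ge1/R_{\alpha\beta}$.

Lemma \ref{lem:rect}, applied to the $K$ independent terms of this shape, gives
\[
|\E e^{\mathrm i\chi(\Phi(W))}|\le(1-c_0)^K<2^{-s}/100.
\]
The total failure probability over all characters is at most $2^{s+1}e^{-K}<0.01$.
\end{proof}

\begin{theorem}[Comparison with the $\ell_1$ Difference]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n,s\ge2$. Suppose a dependence measure $D$ has an $s$-bit linear sketch with factor $c$ for the parameters $\big((ns)^C,(ns)^CN^2\big)$. Then every $n\times n$ table $P$ with $N$ samples satisfies
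\begin{align}
D\big(B_{|\Delta|/(Cs)}\big)&\le c\,D(P),\label{eq:low}\\
D(Q+\Delta/\kappa)&\le c\,D\big(B_{|\Delta|/2}\big),\qquad\kappa=Cs^5\log^6(ns).\label{eq:up}
\end{align}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:low} holds for all communication protocols and is proved in the appendix. We prove \eqref{eq:up}. It follows from (A1) if $\Delta=0$, so assume $\Delta\ne0$.

\emph{Parameters.} Let $t=|\Delta|/2\le1$ and $A=N^2\Delta$. This is a balanced integer matrix, so $tN^2=|A|/2$ is an integer. Take the least $L\ge1$ with $6\pi Ln^22^{-L}\le1/(400s^2)$, and set
\[
r=4800s^2L^2,\qquad w=rtN^2,\qquad\kappa_0=16L^4K^3r,\qquad N'=\kappa_04^LN^2.
\]
Then $\kappa_0=\mathcal O(s^5\log^6(ns))$. By Lemma \ref{lem:local}(a), it is enough to prove \eqref{eq:up} with $\kappa_0$.

\emph{Two tables.} Let $p'$ put mass $1/2$ on row $0$, mass $p_i/4$ on each original row $i$, and mass $1/(4LK2^\alpha)$ on each row of $I_\alpha$. Define $q'$ in the same way. Consider the integer matrices
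\[
M_0=N'p'q'^\top+W,\qquad M_1=M_0+4^LA.
\]
The matrix $M_0/N'$ is the average, over the $KL^2$ terms of the mask, of
\[
p'q'^\top+t\cdot\frac{\lambda}{R_{\alpha\beta}}\cdot\frac{\partial(\sigma\tau^\top)}{16L^2K^22^{\alpha+\beta}}.
\]
Each of these is a local image of $B_t$ by Lemma \ref{lem:local}(c). Hence $M_0$ is a table, and $D(M_0)\le D(B_t)$ by (A1) and (A2).

The matrices $M_0$ and $M_1$ differ only on the original rows and columns. There $M_1/N'=Q/16+\Delta/\kappa_0$, which is nonnegative because $\Delta\ge-Q$. So $M_1$ is also a table. Process it by keeping the original labels and replacing every other label by a fresh sample from $p$ or $q$. This removes $W$ and produces $Q+\Delta/\kappa_0$. Hence $D(M_1)\ge D(Q+\Delta/\kappa_0)$.

\emph{Their sketches are close.} Give both tables the same random labels. For a fixed $\Phi$, their sketches differ by
\[
z=4^L\sum_{i,j}A_{ij}g(a_i,b_j).
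\]
Let $\chi$ be tame, and put $X_{ij}=w4^L\tn{\chi(g(a_i,b_j))}$. By \eqref{eq:tame}, the probability that some $X_{ij}\ge2^{L-1}$ is at most $6Ln^22^{-L}$. Summing \eqref{eq:tame} over dyadic ranges gives $\E[X_{ij}\mathbf 1\{X_{ij}<2^{L-1}\}]\le6L^2$. Therefore
\[
\E\tn{\chi(z)}\le6L^2\,\frac{|A|}{w}+6\pi Ln^22^{-L}\le\frac1{200s^2}.
\]
Given the labels, the only randomness in either sketch is $\Phi(W)$. By Lemma \ref{lem:mask}, the laws of $(\Phi,\Phi(M_0))$ and $(\Phi,\Phi(M_1))$ are at distance at most $0.03$.

\emph{Conclusion.} The tables have $\operatorname{poly}(ns)$ rows and columns, and $N'\le\operatorname{poly}(ns)N^2$. For large $C$ the sketch therefore applies to them, and the labelling merges no rows or columns with probability at least $0.99$.

On $M_0$, the output is at most $cD(B_t)$ with probability at least $2/3$. If $D(Q+\Delta/\kappa_0)>cD(B_t)$, the same event has probability at most $1/3+0.01$ on $M_1$. This contradicts the bound $0.03$.
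\end{proof}

\subsection{Norms of the Difference}\label{sec:norm}

Suppose now that $D(P)=\lVert\Delta\rVert_*$, where $\lVert\cdot\rVert_*$ is a norm on the balanced matrices of each size. By scaling, (A1) says that $\lVert S_1^\top AS_2\rVert_*\le\lVert A\rVert_*$ for stochastic $S_1,S_2$. The coefficient $\alpha$ is an example.

\begin{theorem}[Exact Uniqueness]\label{thm:norm}
Let $c$ be a constant. Suppose such a measure has linear sketches with factor $c$ and $U^{o(1)}$ bits for the parameters $(U,U^4)$. Put $\gamma=\lVert E\rVert_*/4$. Then every balanced matrix $A$ satisfies
\[
\gamma|A|/c\le\lVert A\rVert_*\le c\gamma|A|.
\]
If such sketches exist for every $c>1$, then $D(P)=\gamma|\Delta|$.
\end{theorem}
\begin{proof}
Call two balanced integer matrices \emph{alike} if their nonzero rows can be matched so that matched rows have the same multiset of nonzero entries, and the same holds for columns. We first show that
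\begin{equation}\label{eq:alike}
\lVert A'\rVert_*\le c\lVert A\rVert_*\qquad\text{whenever $A$ and $A'$ are alike.}
\end{equation}

\emph{Two tables.} Fix $A,A'$ and let $m\to\infty$. Take $U=m^3$, $L=\lceil\log_2m\rceil$ and $w=\lceil m^{0.99}\rceil$, so that $s,K,L$ are all $m^{o(1)}$. Let $A^{\oplus m}$ be block diagonal with $m$ copies of $A$. The triangle inequality and merging of the blocks give $\lVert A^{\oplus m}\rVert_*=m\lVert A\rVert_*$.

Each term of the mask is the image, under stochastic matrices, of $E$ times a number at most $K^2w4^L$. Hence both $\lVert W\rVert_*$ and $|W|$ are $o(m4^L)$.

Label $W+4^LA^{\oplus m}$ at random. Add a fixed integer of order $m^3$ to every cell of the $(U+1)\times(U+1)$ array, making it nonnegative. The result is a table with uniform marginals and $N'=\mathcal O(U^3)$ samples. With probability $1-o(1)$ no labels collide, and then its measure is
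\[
m4^L\big(\lVert A\rVert_*+o(1)\big)/N'.
\]
Do the same for $A'$, with the same added integer. To prove \eqref{eq:alike}, it suffices to show that the two sketches are at distance at most $0.02+o(1)$.

\emph{Large cells.} Fix $\Phi$, take the characters of Lemma \ref{lem:mask}, and set
\[
\theta(a,b)=\big(4^L\chi_l(g(a,b))\big)_{l\le d}\in\T^d.
\]
For $0<u\le\pi$ and large $m$, \eqref{eq:tame} gives
\begin{equation}\label{eq:tail}
\Pr\big[\max_l\tn{\theta_l(a,b)}\ge u\big]\le\frac{6sL}{wu}\le\frac{m^{-0.98}}u.
\end{equation}
Within one block, call a cell $(i,j)$ with $A_{ij}\ne0$ \emph{large} if $\max_l\tn{\theta_l(a_i,b_j)}\ge m^{-1/4}$. Two cells in different rows and different columns are independent. So, except with probability $\mathcal O(m^{-1.46})$, all large cells of the block lie in one row or in one column.

Let $Y$ be the sum of $A_{ij}\theta(a_i,b_j)$ over the large cells. Let $Y_{i\cdot}$, $Y_{\cdot j}$ and $Y_{ij}$ be the same sum restricted to a row, a column and a cell. When the large cells lie in one row or column, every function $h$ with $h(0)=0$ satisfies
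\[
h(Y)=\sum_ih(Y_{i\cdot})+\sum_jh(Y_{\cdot j})-\sum_{i,j}h(Y_{ij}).
\]
The right side has the same expectation for $A$ and $A'$, because they are alike. Thus the two laws of $Y$ are at distance $\mathcal O(m^{-1.46})$. We can therefore couple the labels so that, with probability $1-o(1)$, the values of $Y$ agree in all $m$ blocks.

\emph{Other cells.} Represent $\theta_l$ in $(-m^{-1/4},m^{-1/4})$ on the remaining cells, and replace it by $0$ on large cells. The resulting real contribution of a block has mean zero, since these variables are identically distributed and the entries of $A$ sum to zero. By \eqref{eq:tail}, its variance is $\mathcal O(m^{-1.23})$. The blocks are independent, so their total has variance $\mathcal O(m^{-0.23})$. The same holds for $A'$.

Let $z,z'$ be the sketches of $4^LA^{\oplus m}$ and $4^LA'^{\oplus m}$. Under the coupling, $2s\sum_l\tn{\chi_l(z-z')}\to0$ in probability. Lemma \ref{lem:mask} gives the required distance, which proves \eqref{eq:alike}.

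\emph{Lower bound.} Given a balanced integer matrix $A$, form $A'$ with rows $(i,x)$ and columns $(j,y)$, where $x,y\in\{\pm1\}$. Its entry is $A_{ij}$ if $xy=\operatorname{sign}A_{ij}$, and $0$ otherwise. Then $A'$ and $A^{\oplus2}$ are alike. Merging the rows of $A'$ according to $x$ and the columns according to $y$ gives $(|A|/2)E$. Hence
\[
2\gamma|A|\le\lVert A'\rVert_*\le2c\lVert A\rVert_*.
\]

\emph{Upper bound.} Orient positive cells from row to column and negative cells from column to row. Then $A$ is an integer circulation, so it is a sum of directed simple cycles $H$ with $\sum_H|H|=|A|$. A cycle through $k$ rows has one $+1$ and one $-1$ in each of its rows and columns. So $H^{\oplus2}$ and $E^{\oplus k}$ are alike, and
\[
\lVert H\rVert_*\le ck\lVert E\rVert_*/2=c\gamma|H|.
\]
Summing over the cycles gives the upper bound. Both bounds extend to real matrices by scaling and continuity.
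\end{proof}

\subsection{Insertion-Only Streams}\label{sec:ins}

In a \emph{protocol}, Alice and Bob hold integer matrices whose sum is a table. Using public coins and $s$ bits of communication, they approximate its measure within a factor $c$ with probability at least $2/3$. A linear sketch gives such a protocol. An \emph{insertion-only protocol} needs to succeed only when both matrices are nonnegative. An algorithm with $r$ passes and $b$ bits of memory gives one with $s=2rb$.

\begin{theorem}[Arbitrary Algorithms]\label{thm:ins}
There are absolute constants $C$ and $\epsilon_0\in(0,1)$ with the following property. Suppose a dependence measure $D$ has an $s$-bit insertion-only protocol with factor $c$ for the parameters $(\max(n,Cs),Cs^2N^2)$. Then every $n\times n$ table with $N$ samples and $|\Delta|\le\epsilon_0\min_{i,j}Q_{ij}$ satisfies
\[
D\big(B_{|\Delta|/(Cs)}\big)\le c\,D(P),\qquad D\big(Q+\Delta/(Cs^2)\big)\le c^2D\big(B_{|\Delta|/2}\big).
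\]
\end{theorem}
\begin{proof}
The first inequality is proved in the appendix. For the second, assume $\Delta\ne0$. Set disjointness on $k$ elements needs $\Omega(k)$ bits of randomized communication \cite{KS}. Fix $k=\mathcal O(s)$ for which it needs more than $s+1$ bits.

We claim that, if $\mu,\nu\le1/2$ and $|u|\le\min(k\mu\nu,\nu/2)$, then
\begin{equation}\label{eq:shrink}
D\big(T(\mu,\nu,u/k)\big)\le c\,D\big(T(\tfrac12,\nu,u)\big).
\end{equation}
We only use parameters for which the matrices below become integral after multiplication by $4k^2N^2$.

If $\mu\ge1/(2k)$, Lemma \ref{lem:local} gives \eqref{eq:shrink} directly. Otherwise, let Alice and Bob hold $x,y\in\{0,1\}^k$. Put $p'_l=\mu$ if $y_l=1$ and $p'_l=1/(2k)$ if $y_l=0$, and give the remaining mass to row $0$. Let $q'_1=\nu$ and $q'_0=1-\nu$. Consider
\[
p'q'^\top+\frac uk\sum_{l\le k}x_l(e_l-e_0)(e_1-e_0)^\top.
\]
Alice holds the second term plus $(e_0/2+\mu\sum_{l=1}^ke_l)q'^\top$, and Bob holds the rest. Both parts are nonnegative.

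If $x$ and $y$ are disjoint, this distribution is a local image of $T(\frac12,\nu,u)$. To see this, use Lemma \ref{lem:local} with $v_1=-v_0=\sum_lx_l(e_l-e_0)/(2k)$. If $x_l=y_l=1$, merging all rows other than $l$ gives $T(\mu,\nu,u/k)$. So a failure of \eqref{eq:shrink} would let the protocol decide disjointness.

Apply \eqref{eq:shrink} to the rows and then to the columns, starting from $T(\frac12,\frac12,\pm|\Delta|/8)$. The hypothesis on $|\Delta|$ ensures its conditions, and we obtain
\[
D\big(T(p_i/2,q_j/2,\pm u_0)\big)\le c^2D\big(B_{|\Delta|/2}\big),\qquad u_0=|\Delta|/(8k^2).
\]
By Lemma \ref{lem:local} with $v_1=e_i-p$, $v'_1=e_j-q$ and $v_0=v'_0=0$, the same bound holds for $Q\pm u_0(e_i-p)(e_j-q)^\top$. Average these distributions with signs $\operatorname{sign}\Delta_{ij}$ and weights $|\Delta_{ij}|/|\Delta|$. The result is $Q+\Delta/(8k^2)$, so (A2) completes the proof.
\end{proof}

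\section{Results}

\subsection{The Sketchable Measures}

\begin{corollary}[Characterization]\label{cor:char}
For a doubling dependence measure $D$, the following are equivalent.
\begin{enumerate}
\item For all $n,N\ge2$, $D$ has a linear sketch for the parameters $(n,N)$ whose size and factor are $\polylog(nN)$.
\item On all $n\times n$ tables with $N$ samples, $D(P)$ and $D(B_{|\Delta|/2})$ are within a factor $\polylog(nN)$ of each other.
\end{enumerate}
\end{corollary}
\begin{proof}
Assume the first statement. The hypothesis of Theorem \ref{thm:main} then holds with $s$ and $c$ equal to a sufficiently large polylogarithm of $nN$. By doubling, dividing $\Delta$ by $\kappa\ge2$ decreases $D$ by a factor at most $C_0^{\lceil\log_2\kappa\rceil}=\kappa^{\mathcal O(1)}$. So \eqref{eq:low} and \eqref{eq:up} give the second statement.

Conversely, Theorem \ref{thm:lwy} gives $\hat t\in[0,1]$ within a factor $2$ of $|\Delta|/2$. By monotonicity and doubling, $D(B_{\hat t})$ is within a constant factor of $D(B_{|\Delta|/2})$. A suitable multiple of it is the required estimate.
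\end{proof}

Thus, at polylogarithmic accuracy, the $\ell_1$ sketch already estimates every doubling dependence measure that any linear sketch of polylogarithmic size can estimate.

\subsection{Classical Measures}

Theorem \ref{thm:ins} reduces a lower bound to evaluating the measure on two tables. We illustrate this for constant-factor algorithms with $r$ passes and $b$ bits, on insertion-only streams with $U$ labels and $\operatorname{poly}(U)$ samples.
\begin{enumerate}
\item \textbf{Mutual information, $\chi^2$, Hellinger, maximal correlation and $\psi$} need $rb=\Omega(U)$. Take $P=T(\mu,\mu,\mu^3)$ and $\kappa=Cs^2$. The first three measures are $\Theta(\mu^4/\kappa^2)$ on $Q+\Delta/\kappa$ and $\Theta(\mu^6)$ on $B_{|\Delta|/2}$. The last two are $\Omega(\mu^2/\kappa)$ and $\Theta(\mu^3)$ respectively. If $Cs\le U$, then $\mu=U^{-3}$ violates the second inequality.
\item \textbf{The coefficient $\alpha$} needs $rb=\Omega(\sqrt U)$. Take $n=\Theta(U)$, uniform marginals and $\Delta=n^{-5}H\otimes E$, where $H$ is a Hadamard matrix of order $n/2$. The operator norm of $H$ gives $\alpha(P)=\mathcal O(|\Delta|/\sqrt n)$, whereas $\alpha(B_t)=t/4$. Now apply the first inequality.
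\end{enumerate}

\subsection{Role of the Assumptions}

Corollary \ref{cor:char} fails if either (A1) or (A2) is dropped.
\begin{enumerate}
\item The $\ell_2$ difference is sketchable, convex and doubling. At a fixed value of $|\Delta|$, it varies by a factor polynomial in $n$.
\item Let $D(P)=|\Delta|$ if $\Delta$ has rank at least $2$, and $D(P)=|\Delta|^2/2$ otherwise. This function satisfies (A1) and is doubling, but it violates the second statement of the corollary. It is nevertheless sketchable. The rank condition can be tested from the determinant of $S_1^\top\Delta S_2$, for random $n\times2$ matrices with small integer entries. That product is computable from $\mathcal O(1)$ linear counters.
\end{enumerate}

\section{Conclusion}

Among doubling measures that obey data processing and are quasi-convex for fixed marginals, those with small linear sketches are exactly the functions of the $\ell_1$ difference, up to polylogarithmic factors. Among norms with small sketches at every accuracy, only the multiples of $\ell_1$ remain.

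Two questions are left open. For arbitrary insertion-only algorithms, we proved the comparison only near independence, and we do not know whether it extends to all tables. We also do not know the best exponent of $s$ in \eqref{eq:up}.

\section*{Appendix}

We prove $D(B_{|\Delta|/(Cs)})\le cD(P)$ from an $s$-bit protocol for the parameters $(n,CsN^2)$. We also show that an insertion-only protocol suffices when $|\Delta|\le\epsilon_0\min_{i,j}Q_{ij}$. This completes Theorems \ref{thm:main} and \ref{thm:ins}.

Let $k=C's$, where $C'$ and $1/\eta$ are large absolute integer constants chosen at the end. Suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
D\big(B_{|\Delta|/(128k)}\big)>cD(P).
\end{equation}
In particular $\Delta\ne0$.

\paragraph{1. Two kinds of tables.}
Put $\bar Q=(e_0+p)(e_0+q)^\top/4$, $N'=8kN^2$ and $A=N^2\Delta$. Let $A^-$ have entries $\max(-A_{ij},0)$, so that $|A^-|=|A|/2$ and $A^-\le N^2Q$. For uniform $\sigma,\tau\in\{0,1\}^n$ and $\xi,\zeta\in\{\pm1\}^n$, define the random matrices
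\[
V=\partial\big((\sigma_iA_{ij}\tau_j)_{ij}\big),\qquad Z=\partial\big((\xi_iA^-_{ij}\zeta_j)_{ij}\big).
\]
Apply Lemma \ref{lem:local} with $v_i=\sigma_i(e_i-e_0)/2$ and $v'_j=\tau_j(e_j-e_0)/2$. It shows that $\bar Q+V/(4N^2)$ is a local image of $P$.

Let $V_1,\dots,V_k$ be possible values of $V$, which include $0$, and put
\[
M=N'\bar Q+V_1+\dots+V_k.
\]
Then $M/N'$ is a convex combination of such images, with weight at least $1/2$ on $\bar Q$. Hence $D(M)\le D(P)$ and $M\ge4N^2\bar Q$.

The entries of $Z$ are bounded in absolute value by those of $4N^2\bar Q$, so $M+Z$ is a table. Extending $\xi$ and $\zeta$ by zero at label $0$, we have
\[
\xi^\top Z\zeta/N'=|\Delta|/(16k).
\]
By Lemma \ref{lem:local}(a,b), one of $M$ and $M+Z$ has $B_{|\Delta|/(128k)}$ as a local image. By \eqref{eq:contra} it is not $M$. Therefore
\begin{equation}\label{eq:gap}
D(M)\le D(P),\qquad D(M+Z)>cD(P)
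\end{equation}
for every choice of $V_1,\dots,V_k$ and $Z$.

\paragraph{2. A protocol that reveals little information.}
Let $\mathcal B$ be the set of $(n+1)\times(n+1)$ integer matrices with entries in $[0,4|A|/\eta)$. Since $|V|,|Z|\le4|A|$, translation by $\pm V$ or $\pm Z$ moves at most an $\eta$ fraction of $\mathcal B$ outside it.

Alice receives $x_1,\dots,x_k\in\mathcal B$ and uses the matrix $N'\bar Q-\sum_lx_l$. Bob receives $y_1,\dots,y_k\in\mathcal B$ and uses $\sum_ly_l$. Both matrices are nonnegative if $|\Delta|\le(\eta/2)\min_{i,j}Q_{ij}$, so we take $\epsilon_0=\eta/2$. The transcript $\Pi$ includes the public coins and one final bit, which says whether the estimate exceeds $cD(P)$.

Draw the pairs $(x_l,y_l)$ independently as follows. Choose $x\in\mathcal B$ uniformly, and draw $V$. Set $x'=x+V$ if this lies in $\mathcal B$, and $x'=x$ otherwise. A fair coin selects one of the lists
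\[
\big((x,x),(x,x')\big)\qquad\text{and}\qquad\big((x,x'),(x',x')\big),
\]
and $(x_l,y_l)$ is a uniform member of that list. Let $\Gamma_l$ record $x$, $x'$ and the coin. Each difference $y_l-x_l$ is a possible value of $V$. Given $\Gamma=(\Gamma_1,\dots,\Gamma_k)$, all $2k$ inputs are independent, so
\[
\sum_lI(x_l,y_l;\Pi\mid\Gamma)\le s+1.
\]
Fix an index $l$ and values of the other $\Gamma_{l'}$ for which $I(x_l,y_l;\Pi\mid\Gamma_l)\le(s+1)/k$. The players can sample their other inputs privately. This gives a protocol on a single pair $(x,y)\in\mathcal B^2$.

Let $F(x,y)$ be the unit vector of square roots of its transcript probabilities. We use two facts from \cite[Section 6]{BJKS}.
\begin{itemize}
\item If a fair bit selects between two inputs with vectors $F$ and $F'$, the transcript carries at least $\frac12\lVert F-F'\rVert_2^2$ bits of information about it.
\item For all inputs, $\lVert F(x,x)-F(x,y)\rVert_2^2\le2\lVert F(x,x)-F(y,y)\rVert_2^2$.
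\end{itemize}
Define $h(x)=F(x,x)$ on $\mathcal B$, and $h(x)=0$ on all other integer matrices. For a random integer matrix $Y$, put
\[
\mathcal D(Y)=\frac1{\#\mathcal B}\sum_x\E\lVert h(x+Y)-h(x)\rVert_2^2.
\]
The first fact and the triangle inequality give
\[
\frac{s+1}k\ge\frac14\E\Big[\lVert F(x,x)-F(x,x')\rVert_2^2+\lVert F(x,x')-F(x',x')\rVert_2^2\Big]\ge\frac18\E\lVert h(x)-h(x')\rVert_2^2.
\]
Adding the boundary terms, we get $\mathcal D(V)\le8(s+1)/k+2\eta$.

Now suppose that $x$ and $x+Z$ both lie in $\mathcal B$. By \eqref{eq:gap}, the transcripts on $(x,x)$ and $(x,x+Z)$ are at total variation distance at least $1/3$. Hence $\lVert F(x,x)-F(x,x+Z)\rVert_2\ge1/3$. The second fact gives $\mathcal D(Z)\ge(1-\eta)/18$.

\paragraph{3. Comparing the two translations.}
Let $\chi$ be a character of the group of integer matrices, and put
\[
\theta_{ij}=\chi\big(A_{ij}(e_i-e_0)(e_j-e_0)^\top\big).
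\]
Then $\chi(V)=\sum_{i,j}\sigma_i\tau_j\theta_{ij}$. By Lemma \ref{lem:rect}, there is an absolute constant $c_1>0$ with
\[
\E[1-\cos\chi(V)]\ge c_1\min(1,\lVert\theta\rVert^2).
\]
On the other hand, $\chi(Z)=-\sum_{A_{ij}<0}\xi_i\zeta_j\theta_{ij}$, and the products $\xi_i\zeta_j$ are orthonormal. Thus
\[
\E[1-\cos\chi(Z)]\le2\min(1,\lVert\theta\rVert^2).
\]
By Plancherel's theorem, $\mathcal D(Y)$ is the integral of $\E[1-\cos\chi(Y)]$ against a nonnegative measure that does not depend on $Y$. Consequently
\[
\frac{1-\eta}{18}\le\mathcal D(Z)\le\frac2{c_1}\mathcal D(V)\le\frac2{c_1}\left(\frac{16}{C'}+2\eta\right).
\]
This is false once $C'$ and $1/\eta$ are large enough, so \eqref{eq:contra} cannot hold. \qed

\end{document}
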